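# The Second-Order Energy of Packet Scheduling with at Most Two Pending Packets: A Converse and Optimal Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter must deliver $K$ packets over an additive white Gaussian noise (AWGN) channel without feedback, each between its arrival time and its deadline. Finite-blocklength schedulers give every packet its own codeword and optimize the codeword lengths. We ask how much energy is needed when all causal codes are allowed. We answer this to second order for offline first-in-first-out (FIFO) instances in which at most two packets are pending at any time. Let all sizes and times grow in proportion to $n$, and let the packet error probability $\epsilon_n$ vanish subexponentially. The minimum energy is then $nE_0+(\kappa+o(1))\sqrt{2n\log(1/\epsilon_n)}$, where $E_0$ is the classical lazy-scheduling energy and $\kappa$ is given by explicit convex programs. For these instances, separate codewords are second-order optimal if and only if the lazy schedule finishes every packet exactly at its deadline. The converse uses test channels driven by the posterior mean of the input. The matching codes pass each packet through a network of random hash functions.

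## I. Introduction

The classical rule for saving energy under deadlines is to transmit as slowly and as evenly as possible [2], [3]. This *lazy schedule* is derived from the capacity formula, so it ignores the cost of reliability. Xu, Chang, Lin, Shen and Zhu [1] replaced capacity by the normal approximation of [4]. They analyzed the resulting scheduling program and found that the classical rule noticeably underestimates the energy.

The program in [1] describes one architecture, in which packets occupy disjoint time intervals. When two delivery windows overlap, the transmitter can also encode the two packets together. The program therefore does not say how much energy reliability actually requires.

Joint codes for two overlapping windows were proposed in [6], [7], which give achievability bounds. Matching converses are known for neighboring problems. Work [8] finds the moderate deviations constant of periodic streams over symmetric discrete channels, when the number of messages grows with the blocklength. Work [9] finds the second-order region of the Gaussian broadcast channel with unequal noise levels and a common blocklength, where superposition coding is optimal. In scheduling, the decoders have the same noise level and observe different time intervals. To our knowledge, the second-order term was unknown even for two packets that share an interval and have different deadlines.

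We work in the moderate deviations regime [5]. The contributions are as follows.

- For any number of packets, with at most two pending at a time, we determine the second-order term of the minimum energy over all causal codes (Theorem 1). Suppose the later packet owns a fraction $\beta$ of an overlap of capacity $C$. Then exactly the fraction $\tanh(\beta C)/\tanh C$ of the overlap's dispersion can be divided freely between the two packets.
- We construct codes that make this division in any prescribed proportion. The proportion may also depend on the noise realization, although the encoder never observes the noise.
- We characterize when the architecture of [1] is second-order optimal within this class. For arbitrary FIFO instances, we show that it is strictly suboptimal whenever the lazy schedule finishes some packet early.

Several tools are borrowed. Spherical superposition follows [10], and the analysis of random mappings by cuts follows [11]. The use of many rare truncations was suggested by noise-sensitive Boolean functions [12]. The converse uses a change of measure as in [5], [8], the Poincaré inequality as in [13], the entropy power inequality as in [14], and the information–estimation identities of [15], [16].

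**Synopsis:** Section II gives the model, Section III the main result, and Section IV the codes. Sections V and VI contain a numerical example and conclusions. The converse and two coding propositions are proved in the appendices.

## II. System Model and Problem Formulation

### A. System Model and Causal Codes

The channel is real AWGN with unit noise variance and no feedback. Logarithms are natural, and
$$C(P)=\tfrac12\log(1+P),\qquad V(P)=\frac{P(P+2)}{2(1+P)^2}.$$

An instance consists of sizes $N_k>0$, arrival times $G_k$ and deadlines $D_k>G_k$, for $k=1,\dots,K$. These are fixed and known in advance, with $G_1=0$ and $G_k\le G_{k+1}<D_k\le D_{k+1}$. At scale $n$, packet $k$ is a message $W_k$, uniform on $\lceil e^{nN_k}\rceil$ values, which arrives at time $nG_k$. The messages are independent, and $W^k=(W_1,\dots,W_k)$. We ignore the rounding of times, whose effect is $O(1)$.

In a *causal code*, each input symbol is a function of the messages that have arrived. The estimate $\hat W_k$ is a function of the outputs up to time $nD_k$. Let $E^*(n,\epsilon)$ be the infimum of all $E$ for which some causal code uses energy at most $E$ for every message tuple and has $\Pr\{\hat W_k\ne W_k\}\le\epsilon$ for every $k$.

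**Assumption 1** (At most two pending packets). $D_{k-1}\le G_{k+1}$ for $1<k<K$.

This holds, for example, when no packet lifetime exceeds twice the smallest interarrival time.

**Assumption 2** (Moderate deviations). $\epsilon_n\to0$ and $\log(1/\epsilon_n)=o(n)$.

We write
$$r=\sqrt{2\log(1/\epsilon_n)},\qquad \omega=r\sqrt n .$$
Thus $\sqrt n=o(\omega)$, $r^2=o(\omega)$ and $\omega=o(n)$.

Put $D_0=0$ and $G_{K+1}=D_K$. Under Assumption 1, time splits into *solo intervals* $A_k=[D_{k-1},G_{k+1})$ and *overlaps* $B_k=[G_{k+1},D_k)$. Their lengths are $a_k$ and $b_k$, with $b_0=b_K=0$. The window of packet $k$ is $B_{k-1}\cup A_k\cup B_k$. Terms that belong to empty intervals are zero throughout.

### B. The Lazy Schedule and Separate Codewords

The lazy schedule is the unique solution $(m_k)$ of the strictly convex program
$$E_0=\min\Big\{\sum_k m_k\big(e^{2N_k/m_k}-1\big):\ m_k>0,\ G_{k+1}\le\sum_{i\le k}m_i\le D_k\ \ \forall k\Big\}.$$
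Its powers are $P_k=e^{2N_k/m_k}-1$. The marginal energy per nat is $\lambda_k=2(1+P_k)$.

Let $\beta_k=(D_k-\sum_{i\le k}m_i)/b_k$ be the fraction of $B_k$ given to packet $k+1$, and set $\beta_0=\beta_K=0$. Moving one switching time shows that
$$\beta_k>0\Rightarrow P_k\le P_{k+1},\qquad \beta_k<1\Rightarrow P_k\ge P_{k+1}.\tag{1}$$
So the power on each interval $J$ is a constant $P_J$. It equals $P_k$ on $A_k$ and $\bar P_k=\max\{P_k,P_{k+1}\}$ on $B_k$.

Put $\lambda_J=2(1+P_J)$. Define $\alpha_k$ by $C(\alpha_k)=\beta_kC(\bar P_k)$, and let $\psi_k=b_kC(\alpha_k)$. Then
$$N_k=\psi_{k-1}+a_kC(P_k)+b_kC(\bar P_k)-\psi_k,\tag{2}$$
$$\sum_J|J|P_J=E_0,\qquad \sum_J\lambda_J|J|C(P_J)=\sum_k\lambda_kN_k.\tag{3}$$

Under the normal approximation, a separate codeword of length $nm_k$ needs $(1+o(1))\omega\sqrt{m_kV(P_k)}$ nats of spare capacity. Since the lazy schedule is unique, the design of [1], applied to this channel without a peak power limit, uses energy $nE_0+(\kappa_{\rm sep}+o(1))\omega$, where
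$$\kappa_{\rm sep}=\sum_k\lambda_k\sqrt{m_kV(P_k)}.$$

## III. The Exact Second-Order Energy

Define
$$\rho_k=\frac{\tanh(\beta_kC(\bar P_k))}{\tanh C(\bar P_k)}=\frac{\alpha_k(2+\bar P_k)}{\bar P_k(2+\alpha_k)},$$
$$v_k=\rho_kb_kV(\bar P_k),\qquad u_k=a_kV(P_k)+(1-\rho_k)b_kV(\bar P_k),$$
$$\sigma_k(x',x)=\sqrt{v_{k-1}x'^2+u_k+v_k(1-x)^2}.$$
Packet $k$ must absorb a fluctuation of variance $u_k$ by itself. It may pass a proportion $x$ of a second fluctuation, of variance $v_k$, to packet $k+1$.

Call packet $i$ a *start* if $\beta_{i-1}\in\{0,1\}$. For a start $i$, let $i^*$ be the first $k\ge i$ with $\beta_k=0$, and put
$$\Lambda_i=\min\Big\{\sum_{k=i}^{i^*}\sigma_k(x_{k-1},x_k):\ x_{i-1}=1,\ x_i,\dots,x_{i^*}\in\mathbb R\Big\}.\tag{4}$$
Clipping shows that this convex program has a minimizer with all entries in $[0,1]$.

Let $\Delta_i=\lambda_i$ if $\beta_{i-1}=0$, and $\Delta_i=\lambda_i-\lambda_{i-1}$ if $\beta_{i-1}=1$. By (1), $\Delta_i\ge0$ and
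$$\sum_{\text{starts } i:\ i\le k\le i^*}\Delta_i=\lambda_k.\tag{5}$$

**Theorem 1.** *Under Assumptions 1 and 2,*
$$E^*(n,\epsilon_n)=nE_0+(\kappa+o(1))\sqrt{2n\log(1/\epsilon_n)},\qquad \kappa=\sum_{\text{starts } i}\Delta_i\Lambda_i .$$

**Proof:** The upper bound is proved in Section IV and the lower bound in Appendix A. ∎

**Corollary 1.** *Let Assumption 2 hold.*

**(a)** *Under Assumption 1, $\kappa\le\kappa_{\rm sep}$, with equality if and only if every $\beta_k$ is zero.*

**(b)** *Without Assumption 1, if the lazy schedule finishes some packet before its deadline, then $\limsup_n(E^*(n,\epsilon_n)-nE_0)/\omega<\kappa_{\rm sep}$.*

**Proof:** (a) By concavity of $\tanh$, we have $\rho_k\ge\beta_k$, strictly if $0<\beta_k<1$. Take $x_k=\beta_k/\rho_k$ if $\beta_k>0$, and $x_k=1$ otherwise. This choice is feasible in every program (4), and
$$\rho_kx_k^2\le\beta_k,\qquad 1-\rho_k+\rho_k(1-x_k)^2\le1-\beta_k.$$
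Hence $\sigma_k^2\le m_kV(P_k)$, and (5) gives $\kappa\le\kappa_{\rm sep}$. The inequality is strict if some $\beta_k\in(0,1)$.

Otherwise $\sigma_k^2=m_kV(P_k)>0$ for all $k$. If some $\beta_k=1$, then $\partial\sigma_k/\partial x_k=0$ and $\partial\sigma_{k+1}/\partial x_k>0$. Decreasing $x_k$ improves (4) for the earliest start $i$ with $i\le k\le i^*$, and this start has $\Delta_i>0$. If every $\beta_k$ is zero, equality is immediate.

(b) Intersect each window with a small neighborhood of the interval in which the lazy schedule sends that packet. The new instance satisfies Assumption 1, has the same lazy schedule, and has some $\beta_k>0$. Its codes are valid for the original instance. Apply Theorem 1 and (a). ∎

**Corollary 2.** *If $K=2$ and $0<\beta_1<1$, then*
$$\kappa=\lambda_1\sqrt{V(P_1)}\ \Big(D_2+2\sqrt{a_2\,(a_1+(1-\rho_1)b_1)}\Big)^{1/2}.$$

**Proof:** The sum in (4) is the total length of the plane vectors $(\sqrt{u_1},\sqrt{v_1}(1-x))$ and $(\sqrt{u_2},\sqrt{v_1}x)$. Its minimum is the length of their sum, and $u_1+u_2+v_1=D_2V(P_1)$. ∎

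**Remark 1.** The error probability may vanish arbitrarily slowly. Let $Q$ be the Gaussian tail function. Under Assumption 1, a diagonal argument shows that the upper and lower limits in $n$ of $(E^*(n,\epsilon)-nE_0)/(\sqrt n\,Q^{-1}(\epsilon))$ both tend to $\kappa$ as $\epsilon\to0$.

## IV. Optimal Codes

Let $q_P$ be the density of $\mathcal N(0,(1+P)I)$, and let $\jmath_P(\mathbf x,\mathbf y)=\log[q_0(\mathbf y-\mathbf x)/q_P(\mathbf y)]$. In dimension $d$,
$$\jmath_P(\mathbf x,\mathbf x+\mathbf z)=dC(P)+\frac{\|\mathbf x\|^2+2\langle \mathbf x,\mathbf z\rangle-P\|\mathbf z\|^2}{2(1+P)}.\tag{6}$$

### A. Superposition through a Hashing Network

The code uses powers $\tilde P_J\to P_J$ and $\tilde\alpha_k\to\alpha_k$, chosen in Section IV-C. All random objects on $A_k\cup B_k$ are drawn independently for each value of $w^k$. On $A_k$, and on $B_k$ if $\beta_k=0$, the codeword is uniform on the sphere of the given power.

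Now let $\beta_k>0$, and put $M=\lceil r^{3/2}n^{1/4}\rceil$. Divide $B_k$ into blocks of equal length $L$, called *leaves*. Their number is a fixed multiple of $M$, and $O(M)$ symbols remain unused. Assumption 2 gives
$$L\to\infty,\qquad M/r^2\to\infty,\qquad M\log L=o(\omega).\tag{7}$$

A *network* is a directed acyclic graph with $O(M)$ nodes and one source, whose sinks are the leaves. It encodes as follows.

- The source has label $w_{k+1}$.
- Each inner node has a capacity $c$. Its label is a uniformly random function of the labels of its in-neighbors, with $e^c$ possible values.
- Each leaf sends $\mathbf x^{\rm c}+\mathbf x^{\rm s}$. The center $\mathbf x^{\rm c}$ is uniform with squared norm $L(\tilde P-\tilde\alpha)$. The satellite $\mathbf x^{\rm s}$ is uniform with squared norm $L\tilde\alpha$ in the orthogonal complement of $\mathbf x^{\rm c}$. It is drawn independently for each tuple of in-neighbor labels.

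The *value* of a leaf is $\jmath_{\tilde\alpha}(\mathbf x^{\rm s},\mathbf y-\mathbf x^{\rm c})$. A *cut* $\mathcal C$ is any set of inner nodes, and ${\rm cap}(\mathcal C)$ is its total capacity. A leaf is *open* if some path from the source reaches it while avoiding $\mathcal C$. Define
$$F_k=\min_{\mathcal C}\big\{{\rm cap}(\mathcal C)+\text{sum of the values of the open leaves}\big\},$$
and set $F_k=0$ if $\beta_k=0$. Let $\mathcal J_k$ be the sum of $\jmath_{\tilde P}(\mathbf x,\mathbf y)$ over the blocks of $A_k\cup B_k$. Unless stated otherwise, both quantities are evaluated at the transmitted codeword.

**Proposition 1.** *Suppose that, for some $\eta>0$ and every $k$,*
$$\Pr\{F_{k-1}+\mathcal J_k-F_k<nN_k+\eta\omega\}=o(\epsilon_n).$$
*Then for large $n$ some code in the ensemble has all packet error probabilities at most $\epsilon_n$.*

**Proof:** See Appendix B. ∎

So $F_k$ is the amount of information that the overlap assigns to the later packet.

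### B. Shaping the Minimum Cut

By (6), the pair consisting of $\jmath_{\tilde P}$ and the leaf value is i.i.d. across leaves. Its law does not depend on the codebook. Per symbol, its means are $C(\tilde P)$ and $C(\tilde\alpha)$. Its variances tend to $V(\bar P_k)$ and $V(\alpha_k)$, and its covariance tends to $s_kV(\alpha_k)$, where
$$s_k=\frac{(2+\bar P_k)(1+\alpha_k)}{(1+\bar P_k)(2+\alpha_k)}\le1,\qquad s_k^2V(\alpha_k)=\rho_kV(\bar P_k).\tag{8}$$

We use the following Chernoff bound. Let $\Sigma$ be a sum of independent centered terms with ${\rm Var}\,\Sigma\le(\sigma^2+o(1))n$, where $\sigma>0$. Suppose that $O(n)$ of the terms have a uniformly bounded exponential moment, and that the remaining $O(M)$ terms are $O(\sqrt{n/M})$ times such variables. At arguments of order $r/\sqrt n$, the cubic remainder of the log-moment generating function is $O(r^3/\sqrt M)=o(r^2)$. Hence
$$\Pr\{|\Sigma|>y\omega\}=o(\epsilon_n)\qquad\text{for every fixed } y>\sigma.\tag{9}$$
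A spherical codeword on a whole interval gives terms of the first kind, after a rotation that makes its coordinates equal.

Let $F_k^0$ be the sum of all leaf values on $B_k$. Put $t_k=(F_k^0-\mathbb EF_k^0)/\omega$ and $\bar t=2\sqrt{b_kV(\alpha_k)}$.

**Proposition 2.** *Let $\beta_k>0$. Let $\varphi$ be a minimum of finitely many affine functions with slopes in $[0,1]$, and suppose that $\varphi(t)\le t$ for $|t|\le\bar t$. For every $\eta>0$ there are networks with*
$$\Pr\{|F_k-\mathbb EF_k^0-\omega\varphi(t_k)|>\eta\omega\}=o(\epsilon_n).$$

**Proof:** See Appendix C. ∎

### C. Choice of Powers and Proof of the Upper Bound

Fix $\eta>0$. Choose real numbers $z_k$, equal to zero unless $k$ is a start, such that
$$\sum_{k=i}^{i^*}z_k=\Lambda_i+(i^*-i+1)\eta\qquad\text{for every start } i.\tag{10}$$
This system is triangular, so it has a solution.

For each start $i$, pick an interval in which the lazy schedule sends packet $i$ for a positive time. These intervals are distinct. Adjust the power there so that the total capacity of the interval changes by $z_i\omega$. By (5) and (10), the energy is at most
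$$nE_0+\omega\sum_k\lambda_kz_k+o(\omega)=nE_0+(\kappa+O(\eta)+o(1))\omega.\tag{11}$$
Put $\tilde\psi_k=nb_kC(\tilde P_{B_k})$ if $\beta_k=1$, and $\tilde\psi_k=n\psi_k$ otherwise. By (2),
$$\tilde\psi_{k-1}+\mathbb E\mathcal J_k-\tilde\psi_k=nN_k+z_k\omega+o(\omega).\tag{12}$$

For each start $i$, take a minimizer $(x^i_k)$ of (4) with entries in $[0,1]$, and let $\sigma^i_k$ be its summands. For $i-1\le k\le i^*$, define the lines
$$\ell^i_k(t)=x^i_ks_kt+c^i_k,\qquad c^i_{i-1}=0,\qquad c^i_k=c^i_{k-1}+z_k-\sigma^i_k-\eta.$$
Here we set $s_k=t_k=0$ when $\beta_k=0$. By (10), all lines at such an index vanish. Let $\varphi_k$ be the minimum of the lines at index $k$.

If $\beta_k=1$, one of these lines is $\ell^{k+1}_k(t)=t$. Take $\tilde\alpha_k=\tilde P_{B_k}$ and apply Proposition 2 to $\varphi_k$. If $0<\beta_k<1$, apply it to $\varphi_k-c$ for a large constant $c$, and choose $\tilde\alpha_k$ with $nb_kC(\tilde\alpha_k)=\tilde\psi_k+c\omega$. In all cases, outside an event of probability $o(\epsilon_n)$,
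$$|F_k-\tilde\psi_k-\omega\varphi_k(t_k)|\le\eta\omega/8.\tag{13}$$

Let $g_k=(\mathcal J_k-\mathbb E\mathcal J_k)/\omega$. For $i\le k\le i^*$, (8) shows that
$$\omega\,(x^i_{k-1}s_{k-1}t_{k-1}+g_k-x^i_ks_kt_k)$$
has variance $n((\sigma^i_k)^2+o(1))$. By (9), outside another event of probability $o(\epsilon_n)$,
$$\ell^i_{k-1}(t_{k-1})+g_k-\ell^i_k(t_k)+z_k\ge\eta/2\qquad\text{for all such } i,k.$$
Choose $i$ to attain $\varphi_{k-1}(t_{k-1})$, taking $i=k$ if $\beta_{k-1}=0$, and use $\varphi_k\le\ell^i_k$. With (12) and (13), this gives
$$F_{k-1}+\mathcal J_k-F_k\ge nN_k+\eta\omega/4-o(\omega).$$
Proposition 1 applies. Letting $\eta\to0$ in (11) proves the upper bound. ∎

## V. Numerical Example

Take two packets that arrive at time 0, with $D_1=1$ and $D_2=1.25$. Choose their sizes so that $P_1=P_2=10$ and $\beta_1=1/2$. Then $\rho_1\approx0.644$. The table lists second-order coefficients in units of $\lambda_1\sqrt{V(P_1)}$. The first three rows use the usual normal approximation for each scheme.

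| Scheme | Coefficient |
|---|---|
| Superposition with successive decoding ($x_1=1/s_1$) | 1.697 |
| Separate codewords [1] | 1.573 |
| Packet 2 split in two, with its first part decoded at $D_1$ ($x_1=0$) | 1.500 |
| **Optimum over all causal codes** | **1.359** |

If the first deadline were removed, a single codeword would give 1.118. Thus a deadline that is slack in the lazy schedule still has a second-order cost, which no code can avoid.

## VI. Conclusions

We have determined the second-order energy of offline packet scheduling on the AWGN channel, in the moderate deviations regime and with at most two pending packets. The lazy schedule allocates the mean information among the packets, and program (4) allocates its fluctuation. Three or more pending packets, a fixed error probability, and fading remain open. The codes are random and asymptotic, so their gain at practical blocklengths also remains to be studied.

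## Appendix A: Proof of the Lower Bound in Theorem 1

Suppose that, along a subsequence, there are codes with error probabilities at most $\epsilon_n$ and energy at most $nE_0+\kappa'\omega$, where $\kappa'<\kappa$. We pass to further subsequences freely. Let $\pi_0$ be the uniform law of $W=W^K$.

On an interval $J$, let $d=n|J|$, and let $X=X_J\in\mathbb R^d$ be the input, so that $\|X\|=O(\sqrt n)$. Introduce
$$S_t=tX+Z_t,\qquad 0\le t\le2,$$
where $Z$ is an independent standard Brownian motion. The parameter $t$ is a signal-to-noise ratio. On $B_k$, put
$$U=W^k,\qquad \hat x_t=\mathbb E_{\pi_0}[X\mid U,S_t],\qquad e_t=X-\hat x_t.$$

### 1) A homogeneous set of messages

**Lemma 1.** *There are sets $\mathcal S_n$ with $-\log\pi_0(\mathcal S_n)=o(r^2)$, numbers $p_J$, and Lipschitz functions $\Phi_k$ such that the following hold uniformly over $w\in\mathcal S_n$.*

**(a)** *Given $W=w$, each packet has error probability at most $4K\epsilon_n$, and $\|X_J\|^2/d\to p_J$.*

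**(b)** *On $B_k$, given $W=w$, in probability and uniformly in $t$,*
$$\frac1d\int_0^t\|e\|^2\to\Phi_k(t),\qquad \frac1d\int_0^t\langle e,\hat x\rangle\to0,\qquad \frac1d\int_0^t\langle e,S\rangle\to0.$$

**Proof:** The innovation $\tilde Z_t=S_t-\int_0^t\hat x$ is a Brownian motion in the filtration of $(U,S)$ [17]. For $h\in\{\hat x,S\}$,
$$\int_0^t\langle e,h\rangle=\int_0^t\langle h,d\tilde Z\rangle-\int_0^t\langle h,dZ\rangle.$$
By Doob's inequality, the supremum over $t$ has second moment $O(n)$. By Markov's inequality, at least half of the tuples $w$ satisfy both the error bound in (a) and conditional $O(n)$ bounds on these moments.

The information density of $X$ and $S_t$ given $U$, under $\pi_0$, is [16]
$$\iota_t^0=\tfrac12\int_0^t\|e\|^2+\int_0^t\langle e,dZ\rangle=-\log\mathbb E'\exp\big(\langle X'-X,Z_t\rangle-\tfrac t2\|X'-X\|^2\big).\tag{14}$$
Here $\mathbb E'$ averages over an independent input $X'$ drawn given $U$. The last expression is $O(\sqrt n)$-Lipschitz in $Z_t$. By the Gaussian Poincaré inequality, its variance given $w$ is $O(n)$. The stochastic integral also has variance $O(n)$.

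Hence $d^{-1}\int_0^t\|e\|^2$ concentrates around $\Phi_{k,w}(t)=2\mathbb E[\iota^0_t\mid w]/d$. These functions are uniformly Lipschitz, so the concentration is uniform in $t$.

The functions $\Phi_{k,w}$ and the powers $\|X_J\|^2/d$ range over a fixed compact set. Cover it by balls whose radius tends to zero so slowly that their number is $e^{o(r^2)}$. Keep the retained tuples in the most probable ball, and pass to a subsequence along which its center converges. ∎

Let $\pi$ be uniform on $\mathcal S_n$. From now on, averages over messages use $\pi$, while $\hat x_t$ remains the same function of $(U,S_t)$. The symbols $o_p$ and $O_p$ are conditional on $W=w$ and uniform over $\mathcal S_n$.

The chain rule gives
$$H(W_k\mid W^{k-1})\ge nN_k-o(r^2).\tag{15}$$
On $B_k$, define $\Psi_k(t)=I(X;S_t\mid U)$, and set $\Psi_0=\Psi_K=0$. Each $\Psi_k$ is concave and nondecreasing, with $\Psi_k(0)=0$ [15]. It differs from $\mathbb E_\pi\iota^0_t$ by a conditional divergence that is at most $D(\pi\|\pi_0)=o(n)$. Therefore $2\Psi_k/d\to\Phi_k$. In particular, $\mu=\Phi_k'$ is bounded, nonnegative and nonincreasing.

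### 2) First-order structure

Put $\psi_k'=\lim\Psi_k(1)/n$, so that $0\le\psi'_k\le b_kC(p_{B_k})$. Given $W^{k-1}$, the outputs before $nG_k$ are irrelevant to $W_k$. Given $W^k$, the outputs on $B_{k-1}$, $A_k$ and $B_k$ are independent. Fano's inequality and (15) therefore give
$$N_k\le\psi'_{k-1}+a_kC(p_{A_k})+b_kC(p_{B_k})-\psi'_k.$$
Multiply by $\lambda_k$ and sum. By concavity of $C$, (3), and the energy bound,
$$\sum_k\lambda_kN_k\le\sum_J\lambda_J|J|C(p_J)\le\sum_k\lambda_kN_k+\sum_J|J|(p_J-P_J)\le\sum_k\lambda_kN_k.$$
All these inequalities are equalities. Strict concavity gives $p_J=P_J$, and (2) then gives $\psi_k'=\psi_k$. Thus $\Phi_k(1)=\log(1+\alpha_k)$.

Fix an overlap with $\alpha=\alpha_k>0$, and put $\tau=1/\alpha+1/2$. For $0\le t\le 1$, the conditional entropy power inequality [14] gives
$$e^{2\Psi_k(t)/d}\ge1-t+te^{2\Psi_k(1)/d}.$$
So $\Phi_k(t)\ge\log(1+\alpha t)$, with equality at $t=0$ and $t=1$. With $\theta(t)=1/\alpha+t$, integration by parts gives
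$$\int_0^1\theta^2(\mu-1/\theta)=-2\int_0^1\theta\,\big(\Phi_k-\log(1+\alpha t)\big)\le0.$$
Since $1/\mu\ge2\theta-\theta^2\mu$, we conclude that
$$\int_0^1\frac{dt}{\mu(t)}\ge\int_0^1\theta=\tau.\tag{16}$$

### 3) Test channels

Fix $J$, and write $P=P_J$, $\tau_0=1/P+1/2$, and
$$T_t=X/P-Z_t=(1/P+t)X-S_t.$$
On an overlap, also put $\varrho(t)=1-\mu(t)(1/P+t)$. By Lemma 1 and $p_J=P$,
$$\frac{\|T\|^2}d\to\frac1P+t,\qquad \frac{\langle e-\mu T,T\rangle}d\to0,\qquad \frac{\|e-\mu T\|^2}d\to\mu\varrho.\tag{17}$$
These limits hold in probability after integration against any fixed function of bounded variation. We used $\langle e,X\rangle=\|e\|^2+\langle e,\hat x\rangle$. The last limit shows that $\varrho\ge0$ almost everywhere.

Fix $\eta>0$ and real numbers $g,g'$. We require $g'=0$ unless $J=B_k$ with $0<\beta_k<1$. In that case, put $j_\zeta=\int_0^1\varrho/(\mu+\zeta)$. By (16), $\lim_{\zeta\downarrow0}j_\zeta\ge\tau-\tau_0>0$. For small fixed $\zeta>0$, the function $c=\sqrt{\tau-\tau_0}/(j_\zeta(\mu+\zeta))$ has bounded variation and satisfies
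$$\int_0^1c\varrho=\sqrt{\tau-\tau_0},\qquad \int_0^1c^2\mu\varrho\le\frac{\tau-\tau_0}{j_\zeta}\le1+\eta.\tag{18}$$

Define the drift
$$\xi_t=\frac r{\sqrt d}\Big(\frac{g}{\sqrt{\tau_0}}T_t+g'c(t)\big(e_t-\mu(t)T_t\big)\Big)=\delta(t)X-\chi_t,$$
where
$$\delta(t)=\frac r{\sqrt d}\Big(\frac{g(1/P+t)}{\sqrt{\tau_0}}+g'c(t)\varrho(t)\Big).$$
Terms containing $g'$ are omitted when $g'=0$. The function $\delta$ is deterministic. The remainder $\chi_t$ depends only on $(U,S_t)$ and is Lipschitz in $S_t$ for each $n$.

Choose $\gamma$ with $\int_0^\gamma(1-\delta)^2=1$. By (18),
$$\gamma=1+\frac{2r}{\sqrt d}\big(g\sqrt{\tau_0}+g'\sqrt{\tau-\tau_0}\big)+O(r^2/n).\tag{19}$$
The test channel produces the path $R_t=S_t-\int_0^t\chi$ on $[0,\gamma]$. The decoder is given $Y=\int_0^\gamma(1-\delta)\,dR$. We use four laws for this path:

- $\mathbb Q_w$ is its actual law, under which $dR=(1-\delta)X\,dt+\xi\,dt+dZ$.
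- $\mathbb P_w$ is the law without the drift $\xi$. Under it, $Y$ is exactly the AWGN output for input $X$.
- $\mathbb P_*$ is the law without $\xi$ and with $X\sim\mathcal N(0,PI)$.
- On an overlap, $\bar{\mathbb Q}_U$ is the $\pi$-average of $\mathbb Q_w$ given $U$.

Put
$$\Gamma_w(J)=dC(P)+(\|X\|^2-dP)/\lambda_J,\qquad\Gamma(J)=\mathbb E_\pi\Gamma_W(J).$$

**Lemma 2.** *Under $\mathbb Q_w$:*

**(a)** $\log(d\mathbb Q_w/d\mathbb P_w)\le(1+\eta)(g^2+g'^2)r^2/2+o_p(r^2)$.

**(b)** $\log(d\mathbb P_w/d\mathbb P_*)\le\Gamma_w(J)+g\omega\sqrt{|J|V(P)}+o_p(\omega)$.

**(c)** *On $B_k$, $\log(d\mathbb Q_w/d\bar{\mathbb Q}_U)=\Psi_{k,w}+o_p(\omega)$, for numbers $\Psi_{k,w}$ with $\pi$-average $\Psi_k(\gamma)$.*

**Proof:** Given $U$, the equation $S_t=R_t+\int_0^t\chi$ has a unique solution. So $S\mapsto R$ is a causal bijection that does not depend on the other messages.

(a) The drift is a causal functional of $R$ with linear growth. By Girsanov's theorem [17], the log-ratio is $\int\langle\xi,dZ\rangle+\frac12\int\|\xi\|^2$. The first term is $O_p(r)$. The second is bounded by (17) and (18).

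(b) Since $Y$ is sufficient, the log-ratio is $\jmath_P(X,Y)$. Write $Y=X+Z'+\xi'$, where $Z'=\int(1-\delta)\,dZ$ is standard Gaussian and $\xi'=\int(1-\delta)\xi\,dt$. By (6),
$$\jmath_P(X,Y)\le\Gamma_w(J)+O_p(\sqrt n)+\frac P{1+P}\langle X/P-Z',\xi'\rangle.$$
Dropping the two factors $1-\delta$ changes the inner product by $O_p(r^2)$. Integration by parts and (17) give
$$\Big\langle T_\gamma,\int_0^\gamma\xi\Big\rangle=\int_0^\gamma\langle T,\xi\rangle+O_p(r)=gr\sqrt{d\tau_0}+o_p(\omega).$$
Finally, $P\sqrt{\tau_0}/(1+P)=\sqrt{V(P)}$.

(c) The bijection preserves likelihood ratios. So the log-ratio is the information density of $X$ and $S_\gamma$ given $U$, under $\pi$. As in (14), its variance given $w$ is $O(n)$. ∎

### 4) An inequality for each packet

Put $\gamma_k(y)=1+2ry\sqrt{(1/\alpha_k+1/2)/(nb_k)}$ if $\beta_k>0$, and $\gamma_k(y)=1$ otherwise.

**Lemma 3.** *For fixed $(y',z,y)$ in the open unit ball,*
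$$nN_k\le\Psi_{k-1}(\gamma_{k-1}(y'))+\Gamma(A_k)+\Gamma(B_k)-\Psi_k(\gamma_k(y))+\omega(\sqrt{u_k}\,z+\sqrt{v_k}\,y)+o(\omega).$$

**Proof:** Let
$$(z_1,z_2)=\frac z{\sqrt{u_k}}\Big(\sqrt{a_kV(P_k)},\ \sqrt{(1-\rho_k)b_kV(\bar P_k)}\Big),$$
or $(0,0)$ if $u_k=0$. Use independent test channels with the following parameters $(g,g')$:

- On $B_{k-1}$, take $y'(\sqrt{\rho_{k-1}},\sqrt{1-\rho_{k-1}})$, or $(0,0)$ if $\beta_{k-1}=0$.
- On $A_k$, take $(z_1,0)$.
- On $B_k$, take $y(\sqrt{\rho_k},\sqrt{1-\rho_k})+z_2(\sqrt{1-\rho_k},-\sqrt{\rho_k})$, or $(z_2,0)$ if $\beta_k=0$.

The outputs before $nG_k$ keep their true law, which depends only on $w^{k-1}$.

The squared parameters sum to less than one. For small $\eta$, Lemma 2(a) bounds the total log-likelihood ratio by $(1-\eta)r^2/2$, with probability tending to one. So the error probability of packet $k$ under the test channels is at most
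$$o(1)+4K\epsilon_ne^{(1-\eta)r^2/2}=o(1),$$
uniformly over $w\in\mathcal S_n$.

Let $\bar{\mathbb Q}$ be the joint test law given $w^k$. Only its factor on $B_k$ is a mixture. Let $\nu$ be the product of the law of the earlier outputs, $\bar{\mathbb Q}_{w^{k-1}}$ on $B_{k-1}$, and $\mathbb P_*$ on $A_k$ and on $B_k$. The law $\nu$ depends only on $w^{k-1}$. By Lemma 2, with probability tending to one given $w$,
$$\log\frac{d\bar{\mathbb Q}}{d\nu}\le\Xi(w):=\Psi_{k-1,w}+\Gamma_w(A_k)+\Gamma_w(B_k)-\Psi_{k,w}+\omega(\sqrt{u_k}\,z+\sqrt{v_k}\,y+\eta).$$

Let $\Theta(w^k)=-\log\nu\{\hat W_k=w_k\}$. For large $n$ and every real $t$,
$$\tfrac12\,\pi\{\Xi(W)\le t\mid w^k\}\le\bar{\mathbb Q}\{\hat W_k=w_k,\ d\bar{\mathbb Q}/d\nu\le e^t\}\le e^{t-\Theta(w^k)}.$$
Integrating over $t\le\Theta(w^k)$ and averaging gives $\mathbb E\Theta\le\mathbb E\Xi+2$. The decoding sets are disjoint, so Gibbs' inequality gives $\mathbb E\Theta\ge H(W_k\mid W^{k-1})$.

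It remains to identify the arguments of $\Psi$. By concavity, a change of size $h$ in an argument near 1 changes $\Psi$ by $O(|h|\Psi(1))$. If $\beta>0$, then $\rho=\tau_0/\tau$, so (19) gives the stated argument up to $O(r^2/n)$. The resulting error is $O(r^2)$. If $\beta=0$, then $\Psi(1)=o(n)$ and $\gamma-1=O(r/\sqrt n)$, so the error is $o(\omega)$. Now use (15) and let $\eta\to0$. ∎

### 5) Summation over packets

The functions $y\mapsto(\Psi_k(\gamma_k(y))-\Psi_k(1))/\omega$ are concave and locally bounded, uniformly in $n$. Along a subsequence they converge to finite concave functions $\phi_k$ on $\mathbb R$. If $\beta_k=0$, then $\phi_k=0$. Put
$$\Omega_k=\liminf_n\frac{\Psi_{k-1}(1)+\Gamma(A_k)+\Gamma(B_k)-\Psi_k(1)-nN_k}{\omega}.$$

Suppose that $\phi_{k-1}(y')\le c_{k-1}+\sqrt{v_{k-1}}\,x_{k-1}y'$ for all $y'$. Lemma 3 and continuity give
$$\Omega_k+c_{k-1}\ge\max_{y'^2+z^2+y^2\le1}\big\{\phi_k(y)-\sqrt{v_k}\,y-\sqrt{u_k}\,z-\sqrt{v_{k-1}}\,x_{k-1}y'\big\}.$$
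This is a concave maximization. By its optimality condition, $\phi_k$ has a supporting line $c_k+\sqrt{v_k}\,x_ky\ge\phi_k(y)$ that can replace $\phi_k$ without changing the maximum. If $\beta_k=0$, this line is zero. Maximizing the resulting affine function gives
$$\Omega_k\ge c_k-c_{k-1}+\sigma_k(x_{k-1},x_k).\tag{20}$$
The new line supplies the hypothesis for packet $k+1$.

Begin this recursion at a start $i$, with $c_{i-1}=0$ and $x_{i-1}=1$. If $\beta_{i-1}=0$, the hypothesis holds, and we put $\Upsilon_i=\Psi_{i-1}(1)$. If $\beta_{i-1}=1$, the Gaussian bound $\Psi_{i-1}(\gamma)\le dC(\gamma\mathbb E\|X\|^2/d)$ and the tangent to $C$ at $\bar P_{i-1}$ give
$$\Psi_{i-1}(\gamma_{i-1}(y'))\le\Gamma(B_{i-1})+\omega\sqrt{v_{i-1}}\,y'+o(\omega).$$
In this case (20) holds for $k=i$ once $\Psi_{i-1}(1)$ is replaced in $\Omega_i$ by $\Upsilon_i=\Gamma(B_{i-1})$.

Sum (20) from $i$ to $i^*$. Since $c_{i^*}=0$, (4) gives
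$$n\sum_{k=i}^{i^*}N_k+\Lambda_i\omega\le\Upsilon_i+\sum_{k=i}^{i^*}\big(\Gamma(A_k)+\Gamma(B_k)\big)-\Psi_{i^*}(1)+o(\omega).$$
Multiply by $\Delta_i$ and sum over the starts. By (1) and (5), each $\Gamma(J)$ receives the weight $\lambda_J$. For $0<k<K$ with $\beta_k=0$, the nonnegative term $\Psi_k(1)$ receives the weight $\lambda_{k+1}-\lambda_k\le0$. Hence, by (3),
$$n\sum_k\lambda_kN_k+\kappa\omega\le\sum_J\lambda_J\Gamma(J)+o(\omega)=n\sum_k\lambda_kN_k+\sum_J\mathbb E\|X_J\|^2-nE_0+o(\omega).$$
This contradicts $\kappa'<\kappa$. ∎

## Appendix B: Proof of Proposition 1

We first bound the output density of a spherical input. Let $\mathbf x\in\mathbb R^d$ be uniform with $\|\mathbf x\|^2=\alpha d'$, where $d'\in\{d,d+1\}$. Then
$$\mathbb Eq_0(\mathbf y-\mathbf x)=q_0(\mathbf y)e^{-\|\mathbf x\|^2/2}\,\mathbb Ee^{\langle\mathbf x,\mathbf y\rangle},$$
and the last factor is nondecreasing in the radius. Writing $q_\alpha$ as a mixture over radii gives
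$$\mathbb Eq_0(\mathbf y-\mathbf x)\le\frac{e^{\alpha/2}q_\alpha(\mathbf y)}{\Pr\{d'\le\chi^2_d\le d'+1\}}=O(\sqrt d)\,q_\alpha(\mathbf y).\tag{21}$$
Consequently, on each leaf, the three ratios
$$\frac{\mathbb E\,q_0(\mathbf y-\mathbf x^{\rm c}-\mathbf x^{\rm s})}{q_{\tilde P}(\mathbf y)},\qquad \frac{\mathbb E\,q_{\tilde\alpha}(\mathbf y-\mathbf x^{\rm c})}{q_{\tilde P}(\mathbf y)},\qquad \frac{\mathbb E[q_0(\mathbf y-\mathbf x^{\rm c}-\mathbf x^{\rm s})\mid\mathbf x^{\rm c}]}{q_{\tilde\alpha}(\mathbf y-\mathbf x^{\rm c})}\tag{22}$$
are $O(\sqrt L)$, uniformly in $\mathbf y$. The first is (21), and the second follows by rescaling. For the third, apply (21) orthogonally to $\mathbf x^{\rm c}$, and use $q_0\le\sqrt{1+\tilde\alpha}\,q_{\tilde\alpha}$ in the remaining coordinate, if there is one.

Decode the packets in order. To bound the probability of the first error, we may assume that $w^{k-1}$ is known. The score of a candidate $w_k$ is the sum of three terms.

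1. On $B_{k-1}$, use $F_{k-1}$ evaluated at the candidate.
2. On $A_k$, use $\jmath_{\tilde P}$ evaluated at the candidate.
3. On $B_k$, do the same if $\beta_k=0$. Otherwise use
$$\max\Big\{-{\rm cap}(\mathcal C)+\sum_{\rm open}\log\frac{q_{\tilde\alpha}(\mathbf y-\mathbf x^{\rm c})}{q_{\tilde P}(\mathbf y)}+\sum_{\rm not\ open}\jmath_{\tilde P}(\mathbf x^{\rm c}+\mathbf x^{\rm s},\mathbf y)\Big\}.$$

The maximum is over all cuts of the candidate's network and all labelings of the cut. Such a labeling determines the satellite of every leaf that is not open.

The decoder looks for a unique candidate with score at least $nN_k+\eta\omega$. For the true message, a minimum cut with its true labels gives a score of at least $F_{k-1}+\mathcal J_k-F_k$. So the true message misses the threshold with probability $o(\epsilon_n)$.

Now fix a wrong candidate. Its codebook on $A_k\cup B_k$ is independent of the output and of the first term. There are $e^{O(M)}$ cuts, and each has $e^{{\rm cap}(\mathcal C)}$ labelings. Bound the maximum by a sum and apply (21) and (22). The exponential of the last two terms then has conditional mean at most $e^{O(M\log L+\log n)}$.

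On $B_{k-1}$, let $\mathcal C^*$ be the set of inner nodes at which the true message and the candidate have different inputs but equal labels. Exposing the nodes in topological order gives $\Pr\{\mathcal C^*=\mathcal C\}\le e^{-{\rm cap}(\mathcal C)}$. The leaves with different inputs are exactly those that are open for $\mathcal C^*$. On these leaves the candidate has fresh, independent satellites. Bound its minimum cut by the value of $\mathcal C^*$ and use (22). The exponential of the first term then has mean at most $e^{O(M\log L)}$.

By (7), the exponential of a wrong score has mean at most $e^{o(\omega)}$. By Markov's inequality and a union bound, some wrong candidate passes with probability at most $e^{-\eta\omega+o(\omega)}=o(\epsilon_n)$. The ensemble probability of any error is thus $o(\epsilon_n)$, and a suitable code exists. ∎

## Appendix C: Proof of Proposition 2

We drop the index $k$. Fix a large $a$, put $p=Q(a)$, and choose $h$ with $(1-p)^h\le p$.

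### 1) A Gaussian tree

Consider a tree of height $h$ whose leaves, at level 0, have i.i.d. $\mathcal N(0,V(\alpha))$ values. A node at level $j\ge1$ has value
$$f_j=\min\{\theta_j,\ \text{sum of the values of its children}\}.$$
Let $\Sigma_j$ be the sum of the $n_j$ leaves below it. We claim that the branching numbers and thresholds can be chosen so that each threshold is exceeded with positive probability and
$${\rm Var}\big(f_j-(1-p)^j\Sigma_j\big)\le3n_jV(\alpha)/a^2,\qquad 1\le j\le h.\tag{23}$$

Let $N$ be standard Gaussian. Since ${\rm Cov}(N,(N-a)_+)=p$,
$$\vartheta:={\rm Var}\min\{N,a\}=1-2p+{\rm Var}(N-a)_+\le(1-p)^2+2p/a^2.$$
Here we used $Q(a+x)\le pe^{-ax}$ for $x\ge0$. Also $(1-p)^2\le\vartheta\le1$, so
$$\vartheta^j-(1-p)^{2j}\le\frac{2p}{a^2}\sum_{i\ge0}(1-p)^{2i}\le\frac2{a^2}.\tag{24}$$

Set $\theta_j$ at $a$ standard deviations above the mean of the children's sum. As the branching number at level $j$ grows, this sum and $\Sigma_j$ become jointly Gaussian after normalization, with uniformly integrable squares. In the limit, truncation multiplies the variance of the sum by $\vartheta$. By Gaussian integration by parts, it multiplies the covariance with $\Sigma_j$ by $1-p$.

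Choose the branching numbers successively large. Then ${\rm Var}f_j$ and ${\rm Cov}(f_j,\Sigma_j)$, divided by $n_jV(\alpha)$, are arbitrarily close to $\vartheta^j$ and $(1-p)^j$. So (24) proves the claim. The tree does not depend on $n$.

### 2) The network

Take $M$ copies of the tree, with edges directed toward the leaves, and connect the source to every root. Give each node at level $j\ge1$ the capacity $n_jLC(\tilde\alpha)+\theta_j\sqrt L$. Define its value as the minimum of its capacity and the sum of its children's values. Let $F^j$ be the sum of all values at level $j$.

By (6), the centered leaf values divided by $\sqrt L$ converge to $\mathcal N(0,V(\alpha))$ and have a uniformly bounded exponential moment. Node values are Lipschitz functions of them, so their normalized moments converge to those of the Gaussian tree. Hence (23) and (9) show that, outside an event of probability $o(\epsilon_n)$,
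$$|t|\le\bar t,\qquad |F^j-\mathbb EF^j-(1-p)^j\omega t|\le2\bar t\omega/a\quad\text{for all } j.\tag{25}$$
Moreover, $\mathbb E(F^{j-1}-F^j)$ is positive and of order $M\sqrt L$. By (7), $\omega=o(M\sqrt L)$.

Put $c_0=0$, and for $1\le j\le h$ put
$$c_j=\mathbb E(F^0-F^j)+\omega\max_{|x|\le\bar t}\{\varphi(x)-(1-p)^jx\}.$$
These numbers increase with $j$ when $n$ is large. For each $0\le j<h$, add one *side node* of capacity $c_{j+1}-c_j$. It receives the source label and feeds every node at level $j$. Rounding all capacities to logarithms of integers changes the minimum cut by $O(M)=o(\omega)$.

For a given cut, let $j$ be the lowest level whose side node is not cut, with $j=h$ if all side nodes are cut. The lower side nodes cost $c_j$. Every node at level $j$ is fed from the source by an uncut path, so the best remaining choice costs $F^j$. Thus
$$F=\min_{0\le j\le h}(F^j+c_j)+o(\omega).$$

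On the event (25), every term $(F^j+c_j-\mathbb EF^0)/\omega$ is at least $\varphi(t)-2\bar t/a$. For $j=0$, this uses $\varphi(t)\le t$. In the other direction, the slope of a line that attains $\varphi(t)$ is within $p$ of $(1-p)^j$ for some $1\le j\le h$. For that $j$, the term is at most $\varphi(t)+2p\bar t+2\bar t/a$. Taking $a$ large completes the proof. ∎
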